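\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Martins--Torres Optimality Conditions for
Higher-Order Infinite Horizon Variational Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equation and the transversality
conditions of Martins and Torres for weak maximizers of infinite horizon
problems of order $r$ on a time scale, whose forward jump is assumed affine
when $r\ge2$. Of their three hypotheses we use only the first, the existence
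of a two-sided limit. It forces the gradient of the Lagrangian in the
variables other than time to vanish along the maximizer, except at $r$
initial points at most.
\end{abstract}


\section{Introduction}

Variational problems over an infinite horizon arise in economic models, in
discrete as well as in continuous time, and time scales allow both settings
to be treated together. Since the integral to be maximized may diverge,
optimality is commonly understood as weak maximality in the sense of Brock
\cite{Brock}. The Euler--Lagrange equation is then accompanied by
transversality conditions at infinity.

Building on work of Kamihigashi \cite{Kam}, such conditions were derived for
higher-order problems by Okumura, Cai and Nitta \cite{OCN} in continuous time
and by Cai and Nitta \cite{CN} in discrete time. First-order problems on time
scales are treated in \cite{MMT}, and higher-order problems of the quantum
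calculus in \cite{MTq}. Martins and Torres \cite[Theorem~3.1]{MT} cover every
order $r$, on time scales whose forward jump is affine if $r\ge2$. They use
three hypotheses to interchange limits in the horizon and in the size of the
perturbation. They then conclude by means of seven lemmas, which include a
higher-order integration by parts formula and three higher-order fundamental
lemmas. Dryl and Torres \cite{DT} later used the same interchange of limits
for first-order nabla problems.

Our purpose is to prove the theorem of \cite{MT} directly. We observe that its
first hypothesis makes the first variation vanish on \emph{every finite
horizon}. The integrand of the first variation is therefore zero at each
point, and explicit test functions show that its coefficients are zero outside
$r$ initial points at most. This gives all the transversality conditions at
once, and leaves the Euler--Lagrange equation to be checked at those few
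points. The other two hypotheses are not needed, and no boundary term has to
be computed.

The device behind the observation is standard: two differentiable functions
whose graphs touch without crossing have the same slope there. It underlies
the envelope theorem of Milgrom and Segal \cite[Theorem~1]{MS} and the
sandwich lemma of Clausen and Strub \cite{CS}. We have not found it applied to
the hypotheses of \cite{MT}. Test functions supported at one point are
classical, and appear in this context in \cite[Lemma~1]{MMT}.

Section~\ref{sec:pre} sets up the problem. In Section~\ref{sec:main} we state
the theorem, prove it, and recover the formulation of \cite{MT}.
Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:conc} a brief
conclusion.


\section{Preliminaries}
\label{sec:pre}

We follow the notation of \cite{BP}. Let $\T$ be a closed subset of $\R$ with
$\sup\T=+\infty$, with jump operators $\sigma$ and $\rho$, graininess
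$\mu(t)=\sigma(t)-t$, and delta derivative $\Delta$. Intervals are taken in
$\T$. We write $y^\sigma=y\circ\sigma$, and superscripts act from left to
right. We use the elementary formulas
\[
y^\sigma=y+\mu y^\Delta,\qquad (gy)^\Delta=gy^\Delta+g^\Delta y^\sigma,\qquad
\int_t^{\sigma(t)}y\,\Delta\tau=\mu(t)y(t).
\]
Delta differentiable functions are continuous, and the restriction to $\T$ of
a smooth function on $\R$ is of class $C^1_{rd}$.

Fix $a\in\T$ and an integer $r\ge1$. As in \cite{MT}, we assume that
\begin{description}
\item[$(H)$] $r=1$, or $\sigma(t)=a_1t+a_0$ on $\T$ for some $a_1>0$ and
$a_0\in\R$.
\end{description}
For $r=1$ the constant $a_1$ plays no role, and we set $a_1=1$. For $r\ge2$,
inserting $\sigma(t)-\sigma(s)=a_1(t-s)$ in the difference quotients gives the
commutation rule of \cite{FT},
\begin{equation}
\label{eq:comm}
y^{\sigma\Delta}=a_1y^{\Delta\sigma}.
\end{equation}
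Condition $(H)$ leaves three cases:
\begin{description}
\item[(A)] $r=1$;
\item[(B)] $r\ge2$ and $[a,+\infty[$ is a real half-line;
\item[(C)] $r\ge2$ and every point $t>a$ is isolated.
\end{description}
Indeed, for $r\ge2$ the function $\mu$ is affine and nonnegative on a set
unbounded above. So either $\mu\equiv0$, which gives (B), or $\mu(t)>0$ for
all $t>a$. In the latter case no $t>a$ is left-dense, because $t_n\uparrow t$
would give $\mu(t)=\lim\mu(t_n)\le\lim(t-t_n)=0$.

Put $D_ix:=x^{\sigma^{r-i}\Delta^i}$ for $i=0,\dots,r$, and
$\langle x\rangle(t):=(t,D_0x(t),\dots,D_rx(t))$. The problem is
\begin{equation}
\label{eq:P}
\begin{gathered}
\int_a^{+\infty}L\langle x\rangle(t)\,\Delta t\longrightarrow\max,\\
x\in C^{2r}_{rd}([a,+\infty[,\R),\qquad
x^{\Delta^i}(a)=\alpha_i,\quad i=0,\dots,r-1.
\end{gathered}
\end{equation}
A function $x$ as in the second line is called \emph{admissible}. The
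regularity is that of \cite{MT}: $L(t,\cdot)\in C^1(\R^{r+1},\R)$ for each
$t$, and, for admissible $x$, the integrals of $L\langle x\rangle$ over bounded
intervals exist and the functions
$t\mapsto\partial_{i+2}L\langle x\rangle(t)$, $i=0,\dots,r$, are of class
$C^r_{rd}$. Here $\partial_j$ is the derivative in the $j$th argument.

\begin{definition}
An admissible $x_*$ is \emph{weakly maximal} if, for every admissible $x$,
\[
\lim_{T\to+\infty}\inf_{T'\ge T}\int_a^{T'}
\bigl(L\langle x\rangle-L\langle x_*\rangle\bigr)\,\Delta t\le0 .
\]
\end{definition}

\begin{definition}
A \emph{variation} is a function $\eta\in C^{2r}_{rd}([a,+\infty[,\R)$ that is
constant for large $t$ and satisfies $\eta^{\Delta^i}(a)=0$ for
$i=0,\dots,r-1$.
\end{definition}


\section{Main Results}
\label{sec:main}

Given an admissible $x_*$ and a variation $\eta$, write
$f_i(t):=\partial_{i+2}L\langle x_*\rangle(t)$ and
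\[
F(\varepsilon,T):=\int_a^T\bigl(L\langle x_*+\varepsilon\eta\rangle
-L\langle x_*\rangle\bigr)\,\Delta t,\qquad
V(\varepsilon,T):=\inf_{T'\ge T}F(\varepsilon,T').
\]

\begin{theorem}
\label{thm}
Assume $(H)$, and let $x_*$ be weakly maximal for \eqref{eq:P}. Suppose that
\begin{equation}
\label{eq:hyp}
\lim_{\varepsilon\to0}\frac{V(\varepsilon,T)}{\varepsilon}
\quad\text{exists for every variation $\eta$ and every $T>a$.}
\end{equation}
Then
\begin{equation}
\label{eq:van}
f_0(t)=\dots=f_r(t)=0\qquad\text{for all }t\ge\sigma^r(a).
\end{equation}
Moreover, the Euler--Lagrange equation
\begin{equation}
\label{eq:EL}
E(t):=\sum_{i=0}^r(-1)^ia_1^{-i(i-1)/2}f_i^{\Delta^i}(t)=0
\end{equation}
holds for all $t\in[a,+\infty[$, and the transversality conditions
\begin{equation}
\label{eq:TC}
\lim_{T\to+\infty}\inf_{T'\ge T}\Biggl\{\Biggl(f_{r-k+1}(T')
+\sum_{i=1}^{k-1}(-1)^i\Psi_i^r(k)\,f_{r-k+1+i}^{\Delta^i}(T')\Biggr)
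x_*^{\sigma^{k-1}\Delta^{r-k}}(T')\Biggr\}=0
\end{equation}
hold for $k=1,\dots,r$, where $\Psi_i^r(k):=\prod_{j=1}^ia_1^{-(r-k+j)}$.
\end{theorem}

In \S\ref{sec:proof} we differentiate under the integral sign on bounded
intervals, as is done in \cite[\S3.2]{MT}:
\begin{equation}
\label{eq:Leib}
\frac{\partial F}{\partial\varepsilon}(0,T)
=\int_a^T\sum_{i=0}^rf_i\,D_i\eta\;\Delta t .
\end{equation}
This rule holds, for instance, whenever the $\partial_{i+2}L$ are bounded on
bounded sets. Granted \eqref{eq:Leib}, the whole proof consists of
\S\ref{sec:lemma} and \S\ref{sec:proof}. For completeness, \S\ref{sec:leib}
shows that \eqref{eq:Leib} does not have to be assumed.


\subsection{Fundamental Lemma}
\label{sec:lemma}

\begin{lemma}
\label{lem}
Under the hypotheses of Theorem~\ref{thm}, let $\eta$ be a variation and
$T>a$. Then $V(\varepsilon,T)=o(\varepsilon)$ as $\varepsilon\to0$, and
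$\frac{\partial F}{\partial\varepsilon}(0,T)=0$ whenever this derivative
exists. In particular, if \eqref{eq:Leib} holds for all $T>a$, then
\begin{equation}
\label{eq:point}
\sum_{i=0}^rf_i(t)\,D_i\eta(t)=0
\end{equation}
for all $t\in[a,+\infty[$.
\end{lemma}

\begin{proof}
The function $T\mapsto V(\varepsilon,T)$ is nondecreasing, and its limit at
$+\infty$ is at most $0$ by weak maximality. Hence $V(\varepsilon,T)\le0$. The
quotient in \eqref{eq:hyp} is thus nonpositive for $\varepsilon>0$ and
nonnegative for $\varepsilon<0$, so its limit is $0$. If $F(\cdot,T)$ has
derivative $\lambda$ at $0$, then
\[
\lambda\varepsilon+o(\varepsilon)=F(\varepsilon,T)\ge V(\varepsilon,T)
=o(\varepsilon)
\]
for both signs of $\varepsilon$, whence $\lambda=0$. Under \eqref{eq:Leib},
the rd-continuous function in \eqref{eq:point} therefore has integral zero
from $a$ to every $T$. Delta differentiation in $T$ gives \eqref{eq:point}.
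\end{proof}


\subsection{Proof of Theorem~\ref{thm}}
\label{sec:proof}

\noindent\emph{Step 1: proof of \eqref{eq:van}.}
Fix $s\ge\sigma^r(a)$. We may suppose that $s>a$, since $s=a$ occurs only when
$a$ is right-dense and the $f_i$ are continuous. We apply \eqref{eq:point} at
$t=s$.

\smallskip
(A) Take a smooth $w\ge0$ on $\R$, with bounded support, such that $w(s)>0$
and $\int_a^s(s-\tau)w(\tau)\,\Delta\tau>0$; it is enough that $w>0$ on
$[a,s]$. The variation $\eta(t)=\int_a^t(s-\tau)w(\tau)\,\Delta\tau$ has
$\eta^\Delta(s)=0$ and $\eta^\sigma(s)=\eta(s)>0$, so $f_0(s)=0$. Then
$\eta(t)=\int_a^tw(\tau)\,\Delta\tau$ gives $f_1(s)=0$.

\smallskip
(B) Take a smooth $\chi$ with bounded support, equal to $0$ near $a$ and to
$1$ near $s$. The variation $\eta(t)=\chi(t)(t-s)^i$ gives $i!\,f_i(s)=0$.

\smallskip
(C) At a right-scattered point $t$, the number $y^{\Delta^j}(t)$ is a linear
combination of $y(t),\dots,y(\sigma^j(t))$ in which $y(t)$ has the nonzero
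coefficient $(-1/\mu(t))^j$. Let $e_u$ denote the indicator function of a
point $u>a$. It is delta differentiable to every order, each derivative having
finite support. If $u\ge\sigma^r(a)$, then $e_u$ is a variation, because it
vanishes near $a$ and at $a,\dots,\sigma^{r-1}(a)$. For
$\eta=e_{\sigma^{r-i}(s)}$ we have $D_j\eta(s)=0$ when $j<i$, and
$D_i\eta(s)\ne0$. Taking $i=r,r-1,\dots,0$ in turn, we get
$f_r(s)=f_{r-1}(s)=\dots=f_0(s)=0$.

\medskip
\noindent\emph{Step 2: the transversality conditions.}
A delta derivative at $t$ is determined by values on $[t,+\infty[$. By
\eqref{eq:van}, all the $f_i^{\Delta^j}$, $0\le j\le r$, therefore vanish on
$[\sigma^r(a),+\infty[$. So the expression in braces in \eqref{eq:TC} is zero
for $T'\ge\sigma^r(a)$, which proves \eqref{eq:TC}. For the same reason,
$E(t)=0$ for $t\ge\sigma^r(a)$.

\medskip
\noindent\emph{Step 3: the Euler--Lagrange equation at the initial points.}
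Let $a\le s<\sigma^r(a)$. Then $a$ is right-scattered, so we are in case (A)
or (C).

\smallskip
(A) Here $s=a$. Take a smooth $w$ with bounded support and $w(a)=1$. For
$\eta(t)=\int_a^tw\,\Delta\tau$, equation \eqref{eq:point} at $a$ reads
$\mu(a)f_0(a)+f_1(a)=0$. Since $f_1(\sigma(a))=0$, we obtain
$f_1^\Delta(a)=-f_1(a)/\mu(a)=f_0(a)$, that is, $E(a)=0$.

\smallskip
(C) Take $\eta=e_{\sigma^r(s)}$, so that $D_0\eta=e_s$. For $1\le j\le r$, the
function $y=\eta^{\sigma^{r-j}\Delta^{j-1}}$ has finite support, and $y(a)=0$
because $\eta$ vanishes at $a,\dots,\sigma^{r-1}(a)$. Also $y^\Delta=D_j\eta$
and, by \eqref{eq:comm}, $y^\sigma=a_1^{-(j-1)}D_{j-1}\eta$. Integrating the
product rule, we find for any function $g$ that
\[
\int_a^{+\infty}g\,D_j\eta\;\Delta t
=-a_1^{-(j-1)}\int_a^{+\infty}g^\Delta\,D_{j-1}\eta\;\Delta t,
\]
both sides being finite sums. Integrate \eqref{eq:point} and apply this
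identity $i$ times to the $i$th term:
\[
0=\int_a^{+\infty}\sum_{i=0}^rf_i\,D_i\eta\;\Delta t
=\int_a^{+\infty}E\,e_s\;\Delta t=\mu(s)E(s).
\]
Hence $E(s)=0$. \hfill$\Box$


\subsection{Differentiation under the Integral Sign}
\label{sec:leib}

We now check that the regularity of Section~\ref{sec:pre} suffices, without
\eqref{eq:Leib}. In case (C), and in Step~3, the integrals to be
differentiated are finite sums. So only Step~1 in cases (A) and (B) is
concerned. By continuity, it is enough to show that the $f_i$ vanish on a
dense subset of $]a,b[$ for each $b>a$. The proof of Lemma~\ref{lem} gives the
following local statement:
\begin{itemize}
\item[$(*)$] If all the $D_i\eta$ vanish on $[a,c[$, and the integrals from
$c$ to $T$, $c<T\le d$, can be differentiated under the integral sign, then
\eqref{eq:point} holds on $[c,d[$.
\end{itemize}

Let $K_n$ be the set of $t\in[a,b]$ such that
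$|\partial_{i+2}L\langle x_*+\eta\rangle(t)|\le n$ for all $i$ and all
variations $\eta$ with $\max_j\sup_{[a,b]}|D_j\eta|\le1/n$. These sets are
closed, by continuity in $t$, and they cover $[a,b]$, because $L(t,\cdot)$ is
$C^1$. By Baire's theorem, the union $U$ of their interiors is dense in
$[a,b]$. If $[c,d[\,\subset K_n$, the mean value theorem bounds the difference
quotients of the integrand on $[c,d[$ for small $\varepsilon$. Bounded
convergence for the delta integral \cite{Gus} then justifies the
differentiation in $(*)$.

The points that are left-dense or isolated are dense in $]a,b[$. Indeed, any
other point is a limit of points $t$ to its right, and one of $t$, $\rho(t)$
is left-dense or isolated. It thus suffices to treat such points
$s\in U\cap\,]a,b[$.

If $s$ is left-dense, choose $c<s<d$ with $[c,d[\,\subset K_n$ for some $n$.
The function $w$ or $\chi$ of Step~1 can be taken to vanish on $[a,c]$. Then
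$(*)$ gives \eqref{eq:point} at $s$, and Step~1 applies unchanged.

If $s$ is isolated, then $r=1$. Take $\eta(t)=\int_a^tw\,\Delta\tau$, with
$w(s)=1$ and $w=0$ elsewhere on $\T$. By $(*)$ on $[s,\sigma(s)[$, we have
$\mu(s)f_0(s)+f_1(s)=0$. Next take $\eta(t)=t-a$ for $t\le s$ and $\eta(t)=0$
for $t>s$. Both functions are variations, since their delta derivatives are
restrictions of smooth functions. For the second one,
$F(\varepsilon,\cdot)$ is constant from $\sigma(s)$ on, so
\[
F(\varepsilon,s)=V(\varepsilon,\sigma(s))
-\mu(s)\bigl(L\langle x_*+\varepsilon\eta\rangle-L\langle x_*\rangle\bigr)(s)
=\varepsilon(s-a)f_1(s)+o(\varepsilon).
\]
Lemma~\ref{lem} gives $f_1(s)=0$, and hence $f_0(s)=0$. \hfill$\Box$


\subsection{Remarks and Corollaries}

\begin{corollary}[{\cite[Theorem~3.1]{MT}}]
\label{cor}
Assume $(H)$, and let $x_*$ be weakly maximal for \eqref{eq:P}. For every
$\eta\in C^{2r}_{rd}([a,+\infty[,\R)$ with
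$\eta(a)=\dots=\eta^{\Delta^{r-1}}(a)=0$, define $F$ and $V$ as above, put
$A(\varepsilon,T'):=F(\varepsilon,T')/\varepsilon$, and suppose that:
\begin{enumerate}
\item $V(\varepsilon,T)/\varepsilon$ has a limit as $\varepsilon\to0$, for
each $T>a$;
\item $V(\varepsilon,T)/\varepsilon$ converges as $T\to+\infty$, uniformly in
$\varepsilon$;
\item for each $T>a$, some sequence $A(\varepsilon,T'_n)$ converges to
$\inf_{T'\ge T}A(\varepsilon,T')$, uniformly in $\varepsilon\ne0$.
\end{enumerate}
Then \eqref{eq:EL} holds on $[a,+\infty[$, and \eqref{eq:TC} holds for
$k=1,\dots,r$.
\end{corollary}

\begin{proof}
Hypothesis~1 contains \eqref{eq:hyp}.
\end{proof}

\begin{remark}
In \cite{MT} the hypotheses are written for an unspecified $\eta$ and are used
in the proof for all $\eta$, as in Corollary~\ref{cor}. A single $\eta$ would
not suffice. Take $\T=\R$, $a=0$, $r=1$, $\alpha_0=1$, and
\[
L(t,u,v)=\Phi_t(t,u)+\Phi_u(t,u)\,v,\qquad
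\Phi(t,u)=e^{-t}\sin\bigl(e^t(u-1)\bigr).
\]
Then $\int_0^TL\langle x\rangle\,dt=\Phi(T,x(T))\to0$ for every admissible
$x$, so $x_*\equiv1$ is weakly maximal. Hypotheses 1--3 hold for $\eta=0$, but
$f_1x_*\equiv1$ and \eqref{eq:TC} fails. The same example shows that
\eqref{eq:hyp} cannot be omitted from Theorem~\ref{thm}.
\end{remark}

\begin{remark}
The limit in \eqref{eq:hyp} is two-sided, as it is in \cite{MT}, where
$\varepsilon$ ranges over $\R\setminus\{0\}$ and the limit serves to
differentiate at an interior maximum. This accounts for its strength:
$V(\varepsilon,T)/\varepsilon$ is the infimum of $A(\varepsilon,T')$ over
$T'\ge T$ when $\varepsilon>0$, but the supremum when $\varepsilon<0$. We make
no claim about results based on one-sided limits, such as those of \cite{CN}.
\end{remark}


\section{Illustrative Examples}
\label{sec:ex}

The first example contains both examples of \cite{MT}. The second shows that
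\eqref{eq:hyp} is restrictive.

\begin{ex}
Let $r=2$, assume $(H)$, and let
$L\langle x\rangle=g-p\,(x^{\Delta^2})^2$, with $g\in C_{rd}$,
$p\in C^2_{rd}$ and $p>0$. If a weak maximizer $x_*$ satisfies \eqref{eq:hyp},
then $f_2=-2p\,x_*^{\Delta^2}$ is affine by \eqref{eq:EL} and eventually zero
by \eqref{eq:van}. Hence $f_2\equiv0$ and $x_*(t)=\alpha_0+\alpha_1(t-a)$.
Conversely, this function maximizes the integrand at every point, so it is
weakly maximal. It satisfies \eqref{eq:hyp} because
$V(\varepsilon,T)=-\varepsilon^2\int_a^{+\infty}p\,(\eta^{\Delta^2})^2\Delta t$,
and the integral is finite for every variation.
\end{ex}

\begin{ex}
Let $\T=\R$, $a=0$, $r=1$, $\alpha_0=1$ and $L(t,u,v)=-u^2-v^2$. For
admissible $x$,
\[
\int_0^T\bigl(x^2+(x')^2\bigr)\,dt=\int_0^T(x+x')^2\,dt+1-x(T)^2 .
\]
If the left-hand side stays bounded, then $x(T_n)\to0$ along some sequence
$T_n\to+\infty$. Its limit is therefore always at least $1$, a value attained
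by $x_*(t)=e^{-t}$. So $x_*$ is weakly maximal, and it satisfies \eqref{eq:EL}
and \eqref{eq:TC}. However, $f_0=-2e^{-t}$ never vanishes, so \eqref{eq:hyp}
fails by Theorem~\ref{thm}.
\end{ex}


\section{Concluding Remarks}
\label{sec:conc}

The optimality conditions of \cite{MT} follow from the first hypothesis of
that paper, through the inequalities $V\le0$ and $V\le F$ and a few explicit
test functions. That hypothesis is needed only for eventually constant
perturbations, and the two uniformity hypotheses can be dropped. The proof
also marks the scope of the theorem: it applies only to maximizers along which
$\partial_2L,\dots,\partial_{r+2}L$ vanish from $\sigma^r(a)$ on.


\end{document}
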